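# A Finite-Sample Bound and Bernstein–von Mises Theorems for the Distribution Function Under Dirichlet Process Location-Scale Mixtures

Claude

*Autonomous unpublished manuscript*

Dirichlet process mixtures of normals are routinely used to produce interval estimates for distribution functions, quantiles and extremes. We study whether these intervals are valid in repeated sampling when the base distribution has a density with a polynomial lower bound, a condition that excludes the conjugate choice. For every dataset with polynomially bounded range and reciprocal spacings, a posterior draw gives all intervals their empirical probabilities, up to binomial error, logarithmic factors and a term proportional to the precision. If the precision grows faster than every power of $\log n$, but no faster than $n^{1/3}$, the posterior of the distribution function has a Brownian bridge limit about the empirical distribution function. This holds uniformly over populations satisfying a moment bound and a Hölder bound on the distribution function; no density is needed. With fixed precision, the same limit holds at positive self-similar densities on an interval and fails at every finite normal mixture. Applications are given to sample maxima, comparison of medians and density estimation.

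**Key Words:** Brownian bridge; Credible intervals; Extreme values; Gamma process; Quantiles; Self-similarity.

## 1. INTRODUCTION

One attraction of a nonparametric mixture model is that a single posterior answers many questions. Gelfand and Kottas (2002) made this practical for Dirichlet process mixtures of normals. They showed how to sample the random distribution function after fitting the model, and so obtained posteriors for quantiles, contrasts of medians and the distribution of a future maximum. They mixed over both location and scale because the resulting class can approximate any distribution. Their theorems show that the algorithm approximates the posterior. They leave open whether that posterior is centered correctly and has the right spread.

For the Dirichlet process without a kernel, conjugacy settles this question. The posterior of the distribution function has a Brownian bridge limit about the empirical distribution function (Lo 1983; Ray and van der Vaart 2021), and quantiles behave accordingly (Hjort and Petrone 2007). For priors on densities, such Bernstein–von Mises theorems were developed by Rivoirard and Rousseau (2012), Castillo and Nickl (2014) and Castillo and Rousseau (2015); see Rosa (2026) for an approach by Stein's method. These authors treat series, histogram and Gaussian priors under regularity assumptions on the true density. Rivoirard and Rousseau also showed that a prior which adapts to smoothness can bias the posterior of the distribution function.

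Less is known for mixtures. Chae, Kim, and Kleijn (2019) and Franssen, Nguyen, and van der Vaart (2024) obtained normal limits for Euclidean parameters in semiparametric mixture models. Scricciolo (2016) studied rates for quantiles through supremum norm rates for a Hölder density. Li, Lin, and Dunson (2019) showed that common mixture priors do not estimate a tail index consistently. None of these results describes the posterior law of the mixture distribution function.

We describe that law for base distributions whose density decays at most polynomially. The first result is an inequality for a fixed dataset, with no sampling model. The second shows that a slowly increasing precision gives Lo's Brownian bridge limit, uniformly over a class containing discontinuous densities and even singular distributions. The same prior still estimates smooth, light-tailed densities at nearly the minimax rate. It thus has a Bayesian form of the plug-in property of Bickel and Ritov (2003); Giné and Nickl (2009) constructed a frequentist adaptive estimator of this kind. For fixed precision we prove both a positive and a negative result.

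The scope has three limits. Our condition on the base distribution excludes the normal-inverse gamma form used in the examples of Gelfand and Kottas. The precision is given no hyperprior. Censored data are not treated.

Section 2 gives the model and assumptions, and Section 3 the method and main theorems. Sections 4, 5 and 6 consider extremes, quantiles and densities. The theorems are proved in the Appendix.

## 2. THE MIXTURE MODEL

### 2.1 NOTATION

Let $k_\theta$ be the $N(\mu,\sigma^2)$ density, where $\theta=(\mu,\sigma)\in\Theta=\mathbb R\times(0,\infty)$. For a finite measure $\gamma$ on $\Theta$, with total mass $|\gamma|$, put
$$f_\gamma(y)=\int k_\theta(y)\,\gamma(d\theta).$$
We write $F_\gamma$ both for the measure with this density and for its distribution function, and $F\psi$ for $\int\psi\,dF$. The model for the data $D=(Y_1,\dots,Y_n)$ is
$$Y_i\mid G\ \overset{\text{iid}}{\sim}\ F_G,\qquad G\sim \mathrm{DP}(\nu G_0).\tag{2.1}$$
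The posterior is $\Pi(\cdot\mid D)$ and the empirical distribution is $F_n$.

Throughout, $G_0$ has a density $g_0$, and $f_{G_0}$ is finite everywhere. This makes the posterior proper whenever the observations are distinct.

### 2.2 THE BASE DISTRIBUTION AND THE POPULATION

The asymptotic results assume that, for some $A$,
$$g_0(\mu,\sigma)\ge(2+|\mu|+\sigma+1/\sigma)^{-A}.\tag{2.2}$$
For example, $\mu$ may be Student's $t$ and $\sigma$ an independent half-Cauchy variable.

If the population is supported in $[-R,R]$, with $R\ge1$, Theorems 2 and 3 need (2.2) only for $|\mu|\le4R$ and $\sigma\le2R$. Then $\mu$ may be normal, and $\sigma$ exponential, gamma or half-normal.

Fix $b\in(0,1]$ and $K<\infty$. Let $\mathcal F$ be the class of distributions $F_0$ with
$$F_0(y+h)-F_0(y)\le Kh^b\quad(y\in\mathbb R,\ h>0),\qquad \int|y|^b\,dF_0\le K.$$
Every bounded density with a moment of some positive order belongs to such a class, as does the Cantor distribution.

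Call a density $f_0$ on $[0,1]$ *self-similar* if it is bounded away from zero there, belongs to $C^\beta[0,1]$ for some noninteger $\beta>0$, and satisfies, for some $c>0$,
$$\inf_{\deg P<\beta}\ \sup_I|f_0-P|\ge c|I|^\beta\quad\text{for every interval }I\subset[0,1],\tag{2.3}$$
where $P$ ranges over polynomials. This is a local version of the conditions used for adaptive confidence sets by Giné and Nickl (2010) and Ray (2017). An example is a density proportional to $C+\sum_j\lambda^{-j\beta}\cos(\lambda^jy)$, with $C$ and $\lambda$ large. There (2.3) follows by taking differences of order $\lceil\beta\rceil$ with step $\pi\lambda^{-j}$.

## 3. THE POSTERIOR DISTRIBUTION OF $F_G$

### 3.1 THE APPROACH

A maximum likelihood mixing distribution cannot be improved by reweighting its atoms or adding new ones (Lindsay 1983). A posterior draw has an approximate version of this property. With high probability, a prescribed reweighting followed by the best addition of $M$ atoms raises the log-likelihood by at most a multiple of $\nu+M\log n$.

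Mixing over scale makes this property very restrictive. Running a Brownian motion from each component that straddles a given point splits it into narrower normals lying essentially on one side. Moment matching reduces all the resulting pieces to $O(\log^2n)$ atoms. A mixture density can therefore be multiplied by a step function at a cost of $O(\log^3n)$, however complicated $G$ is. If $F_G(I)$ were far from $F_n(I)$, such a multiplication would raise the likelihood too much.

An exact normal limit requires more, because adding atoms is not a reversible operation. We show that it suffices for reweighting alone to approximate the step function to logarithmic accuracy. Added atoms are then needed only to bound a remainder. Either a growing precision or a rough population forces the posterior to contain enough narrow components for this approximation.

### 3.2 MAIN RESULTS

**Theorem 1.** *Let $n\ge3$, $R\ge1$ and $0<\Delta\le1$. Let $\ell\ge\log(nR/\Delta)$ be such that $\nu g_0\ge e^{-\ell}$ on $[-4R,4R]\times[\Delta/n,2R]$. Let $Y_1,\dots,Y_n$ be any points of $[-R,R]$ at mutual distances at least $\Delta$. With posterior probability at least $1-1/n$, every interval $I$, bounded or not, satisfies*
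$$|F_G(I)-F_n(I)|\le C\left\{\sqrt{\frac{F_n(I)\,\ell^3}{n}}+\frac{\ell^3+\nu}{n}\right\},\tag{3.1}$$
*where $C$ is an absolute constant.*

Under (2.2), with $\nu$ bounded away from zero, a sample from $F_0\in\mathcal F$ allows $\ell=O(\log n)$ with probability tending to one. For fixed $\nu$, the posterior therefore contracts in Kolmogorov distance at rate $n^{-1/2}\log^{3/2}n$ throughout $\mathcal F$.

Now let the data be iid from $F_0$, and let $\mathbb B$ be a standard Brownian bridge. The Bernstein–von Mises property is
$$\sup_H\Big|E\big[H\{\sqrt n(F_G-F_n)\}\mid D\big]-EH(\mathbb B\circ F_0)\Big|\to0\quad\text{in probability}.\tag{3.2}$$
Here $H$ ranges over functionals that are bounded by one and 1-Lipschitz for the supremum norm on $\mathbb R$.

**Theorem 2.** *Assume (2.2), and let $\nu=\nu_n$ satisfy $\log\nu_n/\log\log n\to\infty$ and $\nu_n\le n^{1/3}$. Then (3.2) holds uniformly over $F_0\in\mathcal F$.*

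For fixed precision, the answer depends on the population.

**Theorem 3.** *Assume (2.2), and let $\nu$ be fixed. Then (3.2) holds whenever $F_0$ has a self-similar density.*

**Theorem 4.** *Assume (2.2), and let $\nu$ be fixed. Then (3.2) fails whenever $F_0$ is a finite mixture of normal distributions.*

Thus the growing precision in Theorem 2 cannot be replaced by a constant. We do not classify the populations left between Theorems 3 and 4, and we do not claim that the powers of $\log n$ are optimal.

## 4. EXTREME VALUES FROM A SINGLE SAMPLE

Gelfand and Kottas (2002) used $F_G^N$ to infer the distribution of the maximum of $N$ future observations. Because (3.1) tightens in the tails, it shows how large $N$ may be.

**Corollary 1.** *Assume (2.2), with $\nu$ bounded away from zero. With probability tending to one, uniformly over $F_0\in\mathcal F$, the posterior gives probability at least $1-1/n$ to the event*
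$$\sup_y|F_G(y)^N-F_0(y)^N|\le C\sqrt{N(\log^3n+\nu)/n}\quad\text{for all }N\ge1.$$

To see this, note that (3.1) bounds $|\sqrt{1-F_G}-\sqrt{1-F_n}|$ by $C\sqrt{(\ell^3+\nu)/n}$. Bernstein's inequality at $n$ equally spaced quantiles gives the same bound with $F_0$ in place of $F_G$. Finally, $x\mapsto(1-x^2)^N$ has Lipschitz constant at most $2\sqrt N$ on $[0,1]$.

For fixed $\nu$, inference about the maximum is therefore consistent when $N=o(n/\log^3n)$, without any domain of attraction assumption. No method can be uniformly consistent at $N=n$ when $K\ge2$. Indeed, moving mass $1/n$ from the uniform distribution on $[0,1]$ to that on $[1,2]$ cannot be detected consistently, yet it changes $F_0(1)^n$ by about $1-e^{-1}$.

## 5. QUANTILES AND THE COMPARISON OF POPULATIONS

Write $\eta_p(F)=\inf\{y:F(y)\ge p\}$, for fixed $p\in(0,1)$.

**Corollary 2.** *Under the conditions of Theorem 2 or Theorem 3, the coverage of an equal-tailed credible interval for $\eta_p(F_0)$ converges to its nominal level. Under Theorem 2 the convergence is uniform over $\mathcal F$.*

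No density at the quantile is required. With $y_0=\eta_p(F_0)$, (3.2) gives
$$\Pi\{\eta_p(F_G)\le y_0\mid D\}=\Pi\{F_G(y_0)\ge p\mid D\}=\Phi\left(\frac{\sqrt n\{F_n(y_0)-p\}}{\sqrt{p(1-p)}}\right)+o_P(1).$$
The same holds with strict inequalities. Since $nF_n(y_0)$ is binomial $(n,p)$, the right side is asymptotically uniform on $(0,1)$, which proves the corollary.

Next consider $k$ independent samples, of sizes $n_i$ growing proportionally, with independent priors. Suppose each satisfies Theorem 2 or 3, and that $F_{0i}$ has derivative $d_i>0$ at its median. The conditional delta method (van der Vaart 1998, Theorem 23.9 and Lemma 21.3) applies to (3.2). It shows that the posterior of a contrast $\sum_i a_i\eta_{1/2}(F_{G_i})$ is asymptotically normal about the same contrast of sample medians, with variance $\sum_i a_i^2/(4n_id_i^2)$. This is also the asymptotic sampling variance, so equal-tailed intervals for contrasts have the correct limiting coverage.

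## 6. DENSITY ESTIMATION WITH THE SAME PRIOR

Agreement with the empirical distribution does not prevent the mixture from smoothing. Write KL for Kullback–Leibler divergence.

**Theorem 5.** *Assume (2.2), and let $\nu=n^{o(1)}$ be bounded away from zero. Let $F_0\in\mathcal F$ have density $f_0$. Suppose there are probability measures $G_n^*$ with at most $k_n\le n^{1-c}$ atoms, for some $c>0$, such that $|\mu|$, $\sigma$ and $1/\sigma$ at these atoms are bounded by a fixed power of $n$, and $\mathrm{KL}(f_0,f_{G_n^*})\le k_n/n$. Then, for some $C$,*
$$\Pi\Big\{\|f_G-f_0\|_1>C\sqrt{(k_n+\nu)/n}\,\log^2n\ \Big|\ D\Big\}\to0\quad\text{in probability}.$$

For the $\beta$-smooth, exponentially tailed densities they consider, Kruijer, Rousseau, and van der Vaart (2010) constructed such mixtures with $k_n=n^{1/(2\beta+1)}$ up to logarithms. Hence the choice $\nu_n=\exp\sqrt{\log n}$ gives (3.2) throughout $\mathcal F$, together with the rate $n^{-\beta/(2\beta+1)}$, up to logarithms, at those densities. No knowledge of $\beta$ is used.

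## APPENDIX: PROOFS

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in A.1 and A.2.

### A.1 REWEIGHTING AND ADDING ATOMS

Take the setting of Theorem 1. We may assume that $(\ell^3+\nu)/n$ is less than a small absolute constant, since otherwise (3.1) is trivial.

Put $\alpha=\nu G_0$, and let $\Gamma$ be the law of the gamma process with shape measure $\alpha$ and rate $n$. Define
$$\mathcal L(\gamma)=\prod_i f_\gamma(Y_i),\qquad Z=E_\Gamma\mathcal L,\qquad Q(d\gamma)=Z^{-1}\mathcal L(\gamma)\,\Gamma(d\gamma).$$
Under $Q$, the measure $G=\gamma/|\gamma|$ has the posterior law, and $|\gamma|$ is an independent gamma variable with shape $n+\nu$ and rate $n$. Set
$$\Lambda(\gamma',\gamma)=\sum_i\log\frac{f_{\gamma'}(Y_i)}{f_\gamma(Y_i)}-n(|\gamma'|-|\gamma|).$$

Given a finite partition of $\Theta$ into cells, describe $\gamma$ by its cell masses and its *shapes*, the normalized restrictions to the cells. Cells with $\alpha$-measure zero are ignored.

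Let $h$ be a function constant on cells, which may depend measurably on $\gamma$, and put $T\gamma=e^h\gamma$. Call $h$ *admissible* on an event $\mathcal E$ if, for fixed shapes, it takes countably many values and $T$ is injective on $\mathcal E$. If $h$ does not depend on $\gamma$, it is admissible everywhere.

Let $\mathcal H_M$ consist of the measures with mass at most 6 and at most $M$ atoms, all in $[-3R,3R]\times[\Delta/n,R]$. The next lemma combines quasi-invariance of the gamma process (Tsilevich, Vershik, and Yor 2001) with the Mecke formula (Last and Penrose 2017, chap. 4).

**Lemma 1.** *Let $h$ be admissible on $\mathcal E$, and let $1\le M\le n$. Then*
$$E_Q\big[1_{\mathcal E}\exp\{\alpha(h)+\Lambda(T\gamma,\gamma)\}\big]=Q(T\mathcal E),\tag{A.1}$$
$$E_Q\Big[1_{\mathcal E}\exp\Big\{\alpha(h)+\sup_{\eta\in\mathcal H_M}\Lambda(T\gamma+\eta,\gamma)\Big\}\Big]\le e^{CM\ell}.\tag{A.2}$$
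*Moreover, without any restriction on the data, the marginal density $p_n(D)$ under (2.1) satisfies*
$$p_n(D)\ge e^{-C(M+\nu)\ell}\mathcal L(\eta)\quad\text{for every probability measure }\eta\in\mathcal H_M.\tag{A.3}$$

**Proof:** Under $\Gamma$ the masses are independent gamma variables, independent of the shapes. Fix the shapes and change variables on each set where $h$ is constant. The images are disjoint, so for $\Psi\ge0$,
$$E_\Gamma\big[1_{\mathcal E}\Psi(T\gamma)e^{\alpha(h)-n(|T\gamma|-|\gamma|)}\big]=E_\Gamma[1_{T\mathcal E}\Psi].$$
Taking $\Psi=\mathcal L$ proves (A.1). For (A.2) it suffices to show that
$$\Psi^*(\gamma)=\sup_{\eta\in\mathcal H_M}\mathcal L(\gamma+\eta)e^{-n|\eta|}\quad\text{satisfies}\quad E_\Gamma\Psi^*\le e^{CM\ell}Z.\tag{A.4}$$

The Mecke formula states here that $\iint E_\Gamma\Psi(\gamma+s\delta_\theta)e^{-ns}\,ds\,\alpha(d\theta)=E_\Gamma[|\gamma|\Psi]$. Applying it $M$ times gives
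$$E_\Gamma\int\mathcal L\Big(\gamma+\sum_js_j\delta_{\theta_j}\Big)\prod_{j\le M}e^{-ns_j}ds_j\,\alpha(d\theta_j)\le Z\,E_Q|\gamma|^M\le3^MZ.\tag{A.5}$$

Given $\eta\in\mathcal H_M$, list exactly $M$ atoms, allowing zero weights. Perturb each atom $(s,\mu,\sigma)$ within the ranges
$$e^{3/n}s\le s'\le e^{3/n}s+1/n,\qquad|\mu'-\mu|\le\sigma/n,\qquad1+1/n\le\sigma'/\sigma\le1+2/n.$$
Then, everywhere on $\mathbb R$,
$$\log\frac{k_\theta}{k_{\theta'}}\le\log\frac{\sigma'}\sigma+\frac{(\mu-\mu')^2}{2(\sigma'^2-\sigma^2)}\le\frac3n.$$
The perturbed measure $\eta'$ therefore has $f_{\eta'}\ge f_\eta$ and $n|\eta'|\le n|\eta|+CM$. The perturbations have measure at least $e^{-CM\ell}$ under $\prod ds_j\,\alpha(d\theta_j)$. Thus the inner integral in (A.5) is at least $e^{-CM\ell}\Psi^*(\gamma)$, which proves (A.4).

Finally, $\Psi^*\ge\mathcal L(\eta)e^{-n}$ when $|\eta|=1$, while Stirling's formula gives
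$$Z=p_n(D)\,n^{-n}\prod_{j=0}^{n-1}(\nu+j)\le p_n(D)\,e^{-n+C(1+\nu)\ell}.$$
Together with (A.4), these prove (A.3). $\square$

Call $\gamma$ *regular* if
$$\big||\gamma|-1\big|\le\nu/n+C_1\sqrt{\ell/n}\qquad\text{and}\qquad\min_i f_\gamma(Y_i)\ge e^{-C_1\ell}.$$
For large $C_1$, this event has $Q$-probability at least $1-e^{-2\ell}$. The first condition is a gamma tail bound. The second follows from (A.2), with $h=0$ and $\eta=n^{-1}\delta_{(Y_i,1)}$. A regular measure has mass in $[1/2,2]$.

Put $\tau=e^{-(C_1+2)\ell}$ and $L=\sqrt{C_2\ell}$, with $C_2$ so large that $Le^{3\ell-L^2/8}\le\tau/100$. For regular $\gamma$, errors of size $\tau$ in $|\gamma'|$ and in each $f_{\gamma'}(Y_i)$ change $\Lambda(\gamma',\gamma)$ by at most one, provided the density ratios are at least $1/3$.

### A.2 MULTIPLYING A MIXTURE BY A STEP FUNCTION

We first adapt the moment matching argument of Ghosal and van der Vaart (2001).

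**Lemma 2.** *Fix $x\in\mathbb R$ and $v_0>0$, and write $v=1/\sigma$ and $a=(\mu-x)/\sigma$. Let $\eta$ be supported in $\{v_0\le v\le2v_0,\ |a|\le L\}$. There is a measure $\eta'$ of the same mass, with at most $CL^4$ atoms in the support of $\eta$, such that*
$$\|f_\eta-f_{\eta'}\|_\infty\le4|\eta|v_0e^{-L^2/2}.$$
*If $a$ is constant on the support, $CL^2$ atoms suffice.*

**Proof:** We have $k_\theta(y)=v\phi(z)$, where $z=(y-x)v-a$ and $\phi$ is the standard normal density. If $|y-x|v_0\ge2L$, this is at most $2v_0e^{-L^2/2}$. Otherwise $|z|\le5L$, and the first $d=\lceil100L^2\rceil$ terms of the series for $e^{-z^2/2}$ have error at most $(z^2/2)^d/d!\le e^{-d}$.

In both cases $k_\theta(y)$ is within $2v_0e^{-L^2/2}$ of a polynomial in $(v,a)$ of degree at most $2d$. Carathéodory's theorem supplies $\eta'$ matching all moments up to that degree. $\square$

For a finite set $E\subset[-R,R]$ at distance at least $\Delta/2$ from the data, put
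$$U=\{\theta:\operatorname{dist}(\mu,E)<L\sigma\}.$$
For a step function $\omega$ with jumps in $E$ and values in $[1/3,3]$, let $h_\omega(\theta)$ equal $\log\omega(\mu)$ off $U$ and $\log\min\omega$ on $U$.

**Lemma 3.** *If $|\gamma|\le2$, there is $\eta\in\mathcal H_M$, with $M\le C(1+|E|)\ell^2$, such that $\gamma'=e^{h_\omega}\gamma+\eta$ satisfies*
$$f_{\gamma'}(Y_i)\ge\omega(Y_i)f_\gamma(Y_i)-\tau\quad\text{for all }i,\qquad|\gamma'|\le F_\gamma\omega+\tau.$$

**Proof:** For $\theta\in U$, start a Brownian motion $B_t$ at $\mu$, and stop $(B_t,\sqrt{\sigma^2-t})$ when it leaves $U$. This happens before time $\sigma^2$, because $B_{\sigma^2}\notin E$ almost surely.

By the strong Markov property, $k_\theta$ is the average of $k_{\theta'}$ over the exit point $\theta'$. This identity holds at every $y\notin E$. Indeed, exit points satisfy $k_{\theta'}(y)\le(L+1)/\operatorname{dist}(y,E)$, so both sides are continuous there.

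We can thus replace $\gamma|_U$ by a measure $\xi$ on $\{\operatorname{dist}(\mu,E)=L\sigma\}$ with the same mass and the same mixture density off $E$. Put $\tilde\gamma=\gamma|_{U^c}+\xi$ and $\eta_0=\{\omega(\mu)-\min\omega\}\xi$. Then
$$e^{h_\omega}\gamma+\eta_0=\omega(\mu)\tilde\gamma.$$

For $\theta\notin U$ we have $|\int\omega k_\theta-\omega(\mu)|\le3e^{-L^2/2}$. If also $\omega(\mu)\ne\omega(Y_i)$, a point of $E$ separates $\mu$ from $Y_i$. Then $|Y_i-\mu|\ge\max(L\sigma,\Delta/2)$, and so $k_\theta(Y_i)\le2L\phi(L)/\Delta$. Hence $\eta_0$ gives both required inequalities, with error $\tau/3$.

Discard the part of $\eta_0$ where $\sigma<\Delta/(4L)$ or $|\mu|>3R$. There $|Y_i-\mu|\ge\max(L\sigma/2,\Delta/4)$, so at most $\tau/3$ is lost at each observation.

What remains has $\Delta/n\le\sigma\le R$ and lies on the lines $\mu=x\pm L\sigma$, $x\in E$. Divide each line into at most $C\ell$ dyadic ranges of $\sigma$. Lemma 2, with constant $a$, replaces each piece by $C\ell$ atoms, with total error at most $\tau/3$. $\square$

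**Proof of Theorem 1:** Cut $\mathbb R$ at the midpoints between consecutive observations. Let $I$ be an interval made of the resulting pieces, and let $t\in[-1,1]$ be a multiple of $1/n$. Apply Lemma 3 with $\omega=\exp(t1_I)$. For regular $\gamma$,
$$\Lambda(\gamma',\gamma)\ge ntF_n(I)-n(e^t-1)F_\gamma(I)-1.$$

There are at most $n^4$ pairs $(I,t)$, and $|\alpha(h_\omega)|\le\nu|t|$. By (A.2) and Markov's inequality, with probability at least $1-2e^{-2\ell}$ the measure $\gamma$ is regular and every pair satisfies
$$t\{F_n(I)-F_\gamma(I)\}\le t^2F_\gamma(I)+d+|t|\nu/n,\qquad d=C\ell^3/n.$$
Choose $t$ of the appropriate sign, with $|t|$ within a factor two of $\min\{1,\sqrt{d/F_\gamma(I)}\}$. This gives
$$|F_\gamma(I)-F_n(I)|\le C\big\{\sqrt{dF_\gamma(I)}+d+\nu/n\big\}.$$

In particular, $F_\gamma(I)\le C\{F_n(I)+d+\nu/n\}$. Substituting this bound, and using regularity to divide by $|\gamma|$, proves (3.1) for these intervals. Any other interval lies between two of them, the smaller possibly empty, whose empirical masses differ by at most $2/n$. $\square$

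### A.3 A CRITERION FOR THE BROWNIAN BRIDGE LIMIT

From now on $n$ is large and $\nu$ is bounded away from zero. We allow $F_0\in\mathcal F$ to depend on $n$, which gives uniformity. A deterministic sequence is *negligible* if it tends to zero faster than every power of $1/\log n$.

Take $R$ and $1/\Delta$ to be large powers of $n$, keeping $R$ fixed if the support is bounded. Take $\ell$ to be a large multiple of $\log n$. Put $m=\lceil\ell^4\rceil$ and choose $c_j$ with $F_0(c_j)=j/m$, for $0<j<m$. These points divide $\mathbb R$ into intervals $I_1,\dots,I_m$, with indicators $\psi_j$.

With probability tending to one, the data lie in $[-R,R]$, are $\Delta$-separated from each other and from the $c_j$, and satisfy $\|F_n-F_0\|_\infty\le n^{-1/3}$. We consider only such data.

For a bounded function $a$ on $\Theta$, let $S_a=f_{a\gamma}/f_\gamma$. This is the score for reweighting in the direction $a$, and $|S_a|\le\sup|a|$.

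**Lemma 4.** *Assume (2.2) and $\nu\le n^{1/3}$. Suppose there are partitions of $\Theta$ into at most $n^{1/11}$ cells, and a negligible sequence $\epsilon_n$, for which the $Q$-probability of the following event tends to one in probability: for each $j\le m$, some function $a_j$, constant on cells, satisfies*
$$|a_j|\le n^{1/10},\qquad F_n(\psi_j-S_{a_j})^2\le\epsilon_n.\tag{A.6}$$
*Then (3.2) holds.*

**Proof:** It suffices to argue along any sequence of datasets for which the $Q$-probability of (A.6) tends to one. Let $U$ correspond to $E=\{c_j\}$. Refine the partition by $U$ and the strips $\{\mu\in I_j\}$. There are then at most $n^{1/10}$ cells.

*Step 1: locally constant directions.* Tile the space of log cell masses by cubes of side $n^{-1/5}$. By averaging over translates, choose the tiling so that the $Q$-probability of lying within $2n^{-1/3}$ of a face is $O(n^{-1/30})$.

For each cube and each collection of shapes, let $b_j$ minimize $F_n(\psi_j-S_b)^2$, evaluated at the lowest corner of the cube. The minimum is over cell-constant $b$ with $|b|\le n^{1/10}$, and we take the minimizer of least Euclidean norm.

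Within a cube, each such $S_b$ varies by at most $3n^{-1/10}$. Call the cube good, for the given shapes, if all $m$ minima are at most $2\epsilon_n+18n^{-1/5}$. A cube containing a point that satisfies (A.6) is good. On good cubes the residuals $r_j=\psi_j-S_{b_j}$ have uniformly negligible $F_nr_j^2$.

Let $\mathcal E$ be the event of lying in a good cube, at distance greater than $n^{-1/3}$ from its faces. Suppose $h$ depends only on the cube and the shapes, and $|h|\le n^{-1/3}$. Then $h$ is admissible on $\mathcal E$. Both $\mathcal E$ and $T\mathcal E$ contain all points of good cubes farther than $2n^{-1/3}$ from the faces. Their probabilities therefore tend to one, uniformly in $h$.

Define
$$X_j=\sqrt n(F_\gamma-F_n)\psi_j,\qquad X_j'=\sqrt n(F_\gamma-F_n)S_{b_j}.$$

*Step 2: the remainder.* Let $t=\pm m^4/\sqrt n$ and $\omega=1+t\psi_j$. Define $h$ by $e^h=e^{h_\omega}-tb_j$. Then $|h|\le Cm^4n^{-2/5}$, so $h$ is admissible on $\mathcal E$ and $\alpha(h)=o(1)$.

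For regular $\gamma\in\mathcal E$, with $\eta$ from Lemma 3,
$$\begin{aligned}\Lambda(e^h\gamma+\eta,\gamma)&\ge\sum_i\log\{1+tr_j(Y_i)\}-ntF_\gamma r_j-1\\&\ge\mp m^4(X_j-X_j')-m^8F_nr_j^2-1.\end{aligned}$$
By (A.2), with probability tending to one the left side is at most $Cm\ell^3\le Cm^2$, for all $j$ and both signs. Hence, with probability tending to one,
$$\max_j|X_j-X_j'|\le Cm^{-2}.\tag{A.7}$$

*Step 3: the Laplace transform.* This step follows the change of measure method of Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015). For $|t_j|\le m$, put $b=\sum_jt_jb_j$ and $h=\log(1-b/\sqrt n)$. Again $\alpha(h)=o(1)$. Uniformly on $\mathcal E$,
$$\Lambda(T\gamma,\gamma)=\sum_jt_jX_j'-\tfrac12F_nS_b^2+O(m^6n^{-1/5}),\qquad F_nS_b^2=\frac1m\sum_jt_j^2+o(1).$$
Thus (A.1) gives, uniformly over $|t_j|\le m$,
$$E_Q\Big[1_{\mathcal E}\exp\sum_jt_jX_j'\Big]=\{1+o(1)\}\exp\Big(\frac1{2m}\sum_jt_j^2\Big).\tag{A.8}$$

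Consider the polygonal process on $[0,1]$ with value $\sum_{i\le j}X_i'$ at $j/m$. For a block of $q$ consecutive indices, take $t_j=\pm\sqrt{m/q}$ on the block and zero elsewhere. Then (A.8) bounds the fourth moment of the block sum, on $\mathcal E$, by $C(q/m)^2$. Kolmogorov's criterion gives tightness, and (A.8) identifies the limit as Brownian motion. By (A.7), the same limit holds with $X_j$ in place of $X_j'$.

Finally, $|\gamma|\to1$ in probability and
$$\sqrt n(F_G-F_n)(c_j)=|\gamma|^{-1}\Big\{\sum_{i\le j}X_i-F_n(c_j)\sum_{i\le m}X_i\Big\}.$$
This yields the Brownian bridge on the grid. Since $F_n(I_j)\le2/m$, Theorem 1 bounds the oscillation of $\sqrt n(F_G-F_n)$ on every $I_j$ by
$$C\big\{\sqrt{\ell^3/m}+(\ell^3+\nu)/\sqrt n\big\},$$
which tends to zero. $\square$

### A.4 GROWING PRECISION

**Proof of Theorem 2:** We verify (A.6). Define $\varepsilon$ by $\log(1/\varepsilon)=(\log\nu\cdot\log\log n)^{1/2}$. Then $\varepsilon$ is negligible and $1/\varepsilon=\nu^{o(1)}$.

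Put $s=\varepsilon^7$, $\delta=\varepsilon^8$ and $R'=\min(R,1/\varepsilon)$. Introduce the small cells
$$C_x=[x,x+\delta)\times[s,s+\delta),\qquad x\in\delta\mathbb Z,\quad|x|\le R'+1.$$
By (2.2), $t=\min_xG_0(C_x)/4$ is at least a fixed power of $\varepsilon$.

Call a component *narrow* if $\sigma\le\varepsilon$. Call it *wide* if $\varepsilon<\sigma\le\varepsilon^{-3}$ and $|\mu|\le\varepsilon^{-3}$. Let $W$ be the contribution of the wide components to $f_\gamma$. We consider only regular $\gamma$. The components that are neither narrow nor wide then contribute at most $2\varepsilon^3$ on $[-R',R']$. Call $x$ *active* if $W(x)\ge\varepsilon^3$.

*Step 1: active cells carry mass.* We claim that, with probability tending to one,
$$\gamma(C_x)>t\varepsilon^3s\quad\text{for every active }x.\tag{A.9}$$

Fix $x$. Let $h$ equal $\log2$ on $C_x$, $\log(1-t)$ on the wide set, and zero elsewhere. Then $\alpha(h)\ge\nu t(4\log2-2)\ge\nu t/2$.

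Suppose $x$ is active and violates (A.9). We show that the effect of this reweighting on the likelihood can be undone with few atoms. Let $V$ be the contribution of $C_x$ to $f_\gamma$. Form $\tilde W$ and $\tilde V$ from $W$ and $V$ by subtracting $s^2/4$ from every component variance.

Both $W$ and $\tilde W$ have Lipschitz constant at most $\varepsilon^{-2}$, and $|W-\tilde W|\le s\varepsilon^{-2}$. Therefore
$$\tilde V\le t\varepsilon^3/2\le t\tilde W\quad\text{on }[x-3Ls,\ x+3Ls].$$
Outside this interval $\tilde V$ has integral at most $2e^{-L^2/2}$.

Let $\eta_0$ have constant scale $s/2$ and location density $(t\tilde W-\tilde V)_+$. Then
$$f_{\eta_0}\ge tW-V,\qquad|\eta_0|\le\int(tW-V)+2e^{-L^2/2}.$$
Discard the locations with $|\mu|>\min(3R,\varepsilon^{-4})$. Those beyond $3R$ are far from the data, and those beyond $\varepsilon^{-4}$ have mass at most $2e^{-L^2/2}$. Apply Lemma 2 to what remains, on location intervals of length $s$.

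This gives $\eta\in\mathcal H_M$, with $M\le C\varepsilon^{-11}\ell^2$ and total error at most $\tau$ at the data. Hence $\Lambda(e^h\gamma+\eta,\gamma)\ge-1$.

By (A.2), the supposed event has probability at most
$$\exp(C\varepsilon^{-11}\ell^3-\nu t/2)\le e^{-1/\varepsilon}.$$
There are $O(\varepsilon^{-9})$ cells, so (A.9) follows.

*Step 2: few observations have small fitted density.* Let $N$ count the observations in $[-R',R']$ with $f_\gamma(Y_i)\le\varepsilon^2$. Adding the atom $\varepsilon\delta_{(0,R')}$ gives $\Lambda\ge N\log(6/5)-n\varepsilon$. By (A.2), $N\le C(n\varepsilon+\ell)$ with probability tending to one.

*Step 3: the direction.* For $\psi=\psi_j$, put
$$a(\theta)=\psi(\mu)1\{\sigma\le\varepsilon\}+\sum_{x\text{ active}}\frac{\delta\,\psi(x)W(x)}{\gamma(C_x)}\,1_{C_x}(\theta).$$
This is constant on the partition generated by the $C_x$, the narrow set and the strips $\{\mu\in I_j\}$. That partition has $n^{o(1)}$ cells, and (A.9) gives $|a|\le n^{o(1)}$.

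Let $p_x$ be the mixture density of the shape on $C_x$. The second term of $a$ contributes
$$\sum_{x\text{ active}}\delta\,\psi(x)W(x)p_x(y)\tag{A.10}$$
to $f_{a\gamma}(y)$. The mean value theorem gives $|p_x-k_{(x,s)}|\le C\varepsilon k_{(x,2s)}$. Hence $\sum_x\delta p_x(y)$ is at most 2 everywhere, and equals $1+O(\varepsilon)$ on $[-R',R']$.

Terms of (A.10) with $|x-y|>3Ls$ total at most $\tau$. In the other terms $|W(x)-W(y)|\le\varepsilon^4$, and so $W(x)\le2W(y)$ because $x$ is active. It follows that $|S_a(Y_i)|\le6$ for every $i$.

Now suppose $|Y_i|\le R'$, $f_\gamma(Y_i)>\varepsilon^2$, and $Y_i$ is at distance at least $L\varepsilon$ from the endpoints of $I_j$. At $Y_i$, the first term of $a$ contributes $\psi(Y_i)$ times the narrow part of $f_\gamma$, with error at most $\tau$. The sum (A.10) equals
$$\psi(Y_i)W(Y_i)\{1+O(\varepsilon)\}+O(\varepsilon^3).$$
Thus $|S_a(Y_i)-\psi(Y_i)|\le C\varepsilon$.

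By Step 2 and the definition of $\mathcal F$, the other observations form a fraction at most $C\{(L\varepsilon)^b+n^{-1/3}\}$, which is negligible. This proves (A.6) for all $j$ simultaneously, and Lemma 4 applies. $\square$

### A.5 DENSITY ESTIMATION

**Proof of Theorem 5:** The positive part of $\sum_i\log(f_0/f_{G_n^*})(Y_i)$ has mean at most $k_n+1$. By (A.3) and Markov's inequality, the event
$$\Omega_n=\Big\{p_n(D)\ge e^{-C(k_n+\nu)\ell}\prod_if_0(Y_i)\Big\}$$
has probability tending to one. For any measurable set $\mathcal A$ of pairs $(G,D)$, Bayes' formula and Fubini's theorem give the standard bound
$$E_0\big[1_{\Omega_n}\Pi\{(G,D)\in\mathcal A\mid D\}\big]\le e^{C(k_n+\nu)\ell}\Pr(\mathcal A).\tag{A.11}$$
Here $E_0$ refers to sampling from $F_0$, and $\Pr$ is the joint law (2.1).

Let $G'$ consist of the first $J=\lceil C_3(k_n+\nu)\ell\rceil$ stick-breaking terms of $G$. Under the prior, $-\log(1-|G'|)$ is gamma with shape $J$ and rate $\nu$. Hence, for large $C_3$,
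$$\Pr(1-|G'|>1/n)\le(\nu\log n)^J/J!\le e^{-J}.$$
By (A.11), this event also has vanishing posterior probability.

A nonzero linear combination of $q$ normal densities with distinct variances has at most $2(q-1)$ zeros (Kalai, Moitra, and Valiant 2010). By perturbation, the same bound holds for the number of sign changes when variances may coincide. Thus $f_{G'}-f_{G_n^*}$ has constant sign on each of at most $5J$ intervals $A_i$ partitioning $\mathbb R$. Consequently
$$\|f_G-f_0\|_1\le\frac2n+\sum_i|(F_G-F_n)(A_i)|+\sum_i|(F_n-F_0)(A_i)|+2\|f_0-f_{G_n^*}\|_1.$$

By Theorem 1 and the Cauchy–Schwarz inequality, the first sum is at most
$$C\big\{\sqrt{J\ell^3/n}+J(\ell^3+\nu)/n\big\}\le C\sqrt{J\ell^3/n}.$$
The second sum is $O_P(\sqrt{J/n})$ uniformly over partitions, since unions of $5J$ intervals have Vapnik–Chervonenkis dimension $10J$. Pinsker's inequality bounds the last term by $C\sqrt{k_n/n}$. $\square$

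### A.6 FIXED PRECISION

Let $f_0$ be self-similar. Discretize $F_0$ on a grid of mesh $n^{-1/2}$, give each atom scale $n^{-1/4}$, and mix in $N(0,1)$ with weight $1/n$. The resulting density $f^*$ has $f_0/f^*\le Cn$, and its $L^1$ error is at most a negative power of $n$. Therefore, for some $c_0\in(0,1/3)$,
$$\mathrm{KL}(f_0,f^*)\le C\log n\,\|f_0-f^*\|_1\le n^{-c_0}.$$

Theorem 5 and (A.11) thus apply with $k_n=n^{1-c_0}$. Put $B=n^\kappa$, where $\kappa=\min(c_0/10,1/100)$. The posterior concentrates on the set where
$$\|f_G-f_0\|_1\le B^{-3}.\tag{A.12}$$

Let $\rho=\lceil\exp\{(\log n)^{1/4}\}\rceil$, and let $\delta$ be the largest integer power of $1/\rho$ not exceeding $B^{-3}$. Partition $\Theta$ into the squares of side $\delta$ tiling $[-1,2)\times(0,1]$, together with one remaining cell. There are at most $n^{1/11}$ cells. Write $f_{\mathcal C}$ for the contribution of a set $\mathcal C\subset\Theta$ to $f_G$.

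The next lemma says that a function nearly orthogonal to all these contributions is nearly orthogonal to every interval.

**Lemma 5.** *Suppose (A.12) holds and*
$$|r|\le2B,\qquad F_Gr^2\le1,\qquad\sum_{\text{cells }\mathcal C}\Big|\int rf_{\mathcal C}\Big|\le1/B.$$
*Then $\sup_I|\int_Irf_G|$, over intervals $I$, is bounded by a negligible sequence that does not depend on $G$ or $r$.*

**Proof:** By (A.12) we may set $r=0$ off $[0,1]$, replacing $1/B$ by $2/B$ in the last hypothesis. Since $f_0$ is bounded below, $\|r\|_2\le C$.

Let $r_i$ be the average of $r$ on the grid of mesh $H_i=\rho^{-3i}$, and put $d_i=r_{i+1}-r_i$. Let $i_*$ be the largest index with $H_{i_*}\ge B^{-1/(10\beta+20)}$. It is of order $(\log n)^{3/4}$.

Write
$$\mathcal M\varphi(y)=\sup_{I\ni y}\Big(\frac1{|I|}\int_I|\varphi|^{3/2}\Big)^{2/3}.$$
By the Hardy–Littlewood theorem, $\mathcal M$ is bounded on $L^2$. We will show that, for $1\le i<i_*$, the inequality
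$$|r_i(y)|\le CL^{2/3}\mathcal Md_i(y)+\rho^{-c}\{1+\mathcal Mr(y)\}\tag{A.13}$$
holds on a fixed positive fraction of every grid interval $I$ of length $H_i$.

Put $s=H_i/\rho$, $s'=H_i/\rho^2$, $q=\lceil\log n\rceil$ and $h=s/q^3$. Both $h^{\beta+1}$ and $s'h^\beta$ are at least $B^{-1/10}$. Split $f_G=W+V+g$ according as $\sigma>s$, $s'<\sigma\le s$, or $\sigma\le s'$.

*Step 1: roughness leaves a remainder.* Divide the middle half of $I$ into intervals of length $s$, discarding any leftover piece. On each of them, $W$ is within $1/n$ of its Taylor polynomial $P$ of degree $q$, because $|k_\theta^{(j)}|\le\sqrt{j!}\,\sigma^{-j-1}$. With $w=f_0-P$, we have there
$$V+g=w+z,\qquad\int|z|\le2B^{-3}.\tag{A.14}$$

Subdivide into $q^3$ intervals $I'$ of length $h$, and let $p=\lceil\beta\rceil$. Unless $P^{(p)}$ vanishes identically, discard the $O(q^2)$ intervals within $2qh$ of the real part of one of its roots. On each remaining $I'$, the logarithmic derivative of $P^{(p)}$ is at most $1/(2h)$ in absolute value. So $P^{(p)}$ has constant sign there and varies by a factor of at most two.

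Put $w_*=\sup_{I'}|w|$ and $a_*=h^p\sup_{I'}|P^{(p)}|$. A $p$th difference with step $h/p$ gives $a_*\le C(w_*+h^\beta)$. Applying (2.3) on a subinterval of length $xh$ gives $w_*\ge c(xh)^\beta-a_*x^p$. Since $p>\beta$, a small fixed $x$ yields
$$w_*\ge c(h^\beta+a_*).$$

Expand $f_0$ and $P$ to degree $p-1$ on $I'$. Both remainders are $O(w_*)$, so the polynomial part of $w$ is also $O(w_*)$. Its derivative is $O(w_*/h)$ by Markov's inequality for polynomials. Hence
$$|w(y)-w(y')|\le Cw_*(|y-y'|/h)^{\min(\beta,1)}\qquad(y,y'\in I').\tag{A.15}$$

There is therefore an interval $J\subset I'$ of length at least $ch$ on which $|w|\ge w_*/2$. We may take it at distance at least $ch$ from the ends of $I'$, with endpoints on the $H_{i+1}$ grid. By (A.14), $w$ is positive on $J$. These intervals $J$ cover a fixed fraction of $I$.

Let a bar denote averaging on the $H_{i+1}$ grid. For $\sigma>s'$, considering $|y-\mu|\le2L\sigma$ and its complement separately gives
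$$|k_\theta-\bar k_\theta|\le(CL/\rho)k_\theta+1/n.\tag{A.16}$$

*Step 2: the case $\int_Jg\ge|J|w_*/4$.* Let $y\in J$. The set $\mathcal C=J\times(0,s']$ is a union of cells, so $|\int rf_{\mathcal C}|\le2/B$.

Let $J^\partial$ be the set of points within $Ls'$ of an endpoint of $J$. Then $|f_{\mathcal C}-g1_J|$ is at most $g1_{J^\partial}$ plus a function with integral at most $1/n$. Also $g\le w_*+|z|$ on $I'$. Hölder's inequality gives
$$\Big|\int_Jrg\Big|\le C/B+Cw_*h\,(Ls'/h)^{1/3}\mathcal Mr(y).$$

Next write $g=w+z-V$, and use (A.15), (A.16) and $V\le w_*+|z|$. This gives
$$\Big|\int_J(r-r_{i+1})g\Big|=\Big|\int_Jr(g-\bar g)\Big|\le C/B+\rho^{-c}w_*h\,\mathcal Mr(y).$$
Finally,
$$\int_J|d_i|g\le C/B+w_*h\,\mathcal Md_i(y).$$
Since $r_i$ is constant on $J$, adding these three bounds and dividing by $\int_Jg$ proves (A.13) throughout $J$.

*Step 3: the opposite case.* Now $\int_JV\ge|J|w_*/4-2B^{-3}$, while $V\le w_*+|z|$. Hence $V(y)\ge w_*/8$ on at least a tenth of $J$. Fix such a point $y$, and put $u(\theta)=\int rk_\theta$.

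On a square cell with $\sigma>s'$, the oscillation of $u$ is at most $CB\delta/s'\le1/B$. The integral of $|u|\,dG$ over all these cells is thus at most $3/B$. Their components with $|u|>1/\rho$ contribute at most $3\rho/(Bs')=o(w_*)$ to $V(y)$. Components with $|\mu-y|>L\sigma$ contribute at most $1/n$.

There must consequently be a $\theta$ with
$$s'<\sigma\le s,\qquad|\mu-y|\le L\sigma,\qquad|u(\theta)|\le1/\rho.$$
For $|\varphi|\le4B$, Hölder's inequality on $[y-2L\sigma,y+2L\sigma]$, with respect to $k_\theta$, gives
$$\int|\varphi|k_\theta\le(4L)^{2/3}\mathcal M\varphi(y)+1/n.$$
That interval lies in $I$, so
$$r_i(y)=u(\theta)-\int d_ik_\theta-\int r(k_\theta-\bar k_\theta)+O(1/n).$$
With (A.16), this proves (A.13) at $y$.

*Step 4: iteration over scales.* Square (A.13) and integrate over the set where it holds. Since $r_i$ is constant on grid intervals,
$$\|r_i\|_2^2\le CL^{4/3}\|d_i\|_2^2+C\rho^{-2c}.$$
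Also $\|d_i\|_2^2=\|r_{i+1}\|_2^2-\|r_i\|_2^2$. Thus $x_i=\|r_i\|_2^2-C\rho^{-2c}$ satisfies $x_{i+1}\ge(1+cL^{-4/3})x_i$, while $x_{i_*}\le C$. As $i_*L^{-4/3}$ is of order $(\log n)^{1/12}$,
$$\|r_1\|_2^2\le C\rho^{-2c}+C\exp\{-c(\log n)^{1/12}\}.$$

For any interval $I$, the function $1_If_0$ is within $\rho^{-c}$ in $L^2$ of its average on the $H_1$ grid. Therefore $|\int_Irf_G|\le C\|r_1\|_2+C\rho^{-c}$, which is negligible. $\square$

**Proof of Theorem 3:** Let $a_j$ minimize $F_G(\psi_j-S_a)^2$ over cell-constant $a$ with $|a|\le B$, taking the minimizer of least norm. Put $r_j=\psi_j-S_{a_j}$. Then $|r_j|\le2B$ and $F_Gr_j^2\le1$.

The first-order condition says that $a_j$ maximizes $F_G(r_jS_a)$ over the same set. Hence
$$F_Gr_j^2+B\sum_{\mathcal C}\Big|\int r_jf_{\mathcal C}\Big|=F_G(r_j\psi_j)\le1.$$
Lemma 5 applies on (A.12), and this identity shows that $\max_jF_Gr_j^2$ is negligible there.

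The functions $r_j$ depend on $G$ but not on the data. Under the joint law (2.1), Hoeffding's inequality gives
$$\Pr\Big\{\max_j(F_n-F_G)r_j^2>1/B\Big\}\le m\exp\{-n/(8B^6)\}.$$
Since $6\kappa<c_0$, (A.11) shows that this event has vanishing posterior probability. Thus (A.6) holds, and Lemma 4 completes the proof. $\square$

**Proof of Theorem 4:** Let $K_n$ be the Kullback–Leibler divergence of the true law of $D$ from its marginal law $p_n$. Apply (A.3) with $\eta$ equal to the true mixing distribution. This gives $K_n\le C\log n$.

The prior does not depend on $n$, so the chain rule gives $K_{2n}-K_n=\mathrm{KL}(P,P')$ for the following two laws. Under $P$, two independent samples of size $n$ are drawn from $F_0$. Under $P'$, the first sample is drawn from $F_0$, then $G$ from its posterior, and then the second sample from $F_G$.

Let $F_n'$ be the empirical distribution of the second sample. Evaluate $\sqrt n(F_n'-F_0)$ at $j$ distinct fixed points. Under $P$ the limit is $N(0,\Sigma)$, with $\Sigma$ nonsingular. If (3.2) held, the decomposition
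$$F_n'-F_0=(F_n'-F_G)+(F_G-F_n)+(F_n-F_0)$$
would give, by successive conditioning, the limit $N(0,3\Sigma)$ under $P'$.

Kullback–Leibler divergence does not increase under measurable maps and is weakly lower semicontinuous. Therefore
$$\liminf_n(K_{2n}-K_n)\ge\frac j2\Big(\log3-\frac23\Big).$$
As $j$ is arbitrary, $K_{2n}-K_n\to\infty$. Summing along powers of two contradicts $K_n\le C\log n$. $\square$
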